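# Optimal rates for the scenario approximation of solutions of convex stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how closely a probability measure with $n$ atoms can reproduce the optimal solutions of a convex stochastic program. The integrand is convex and uniformly Lipschitz in $d\ge2$ decision variables. One measure has to serve all convex first-stage costs, and all convex feasible sets in a fixed ball, for which the true program has second-order growth with a given constant. The worst-case error of the best such measure is $n^{-\kappa+o(1)}$, where $\kappa=29/40$, $11/18$ and $61/112$ for $d=2,3,4$, and $\kappa=1/2$ for $d\ge5$. No assumption is made on the dimension or the distribution of the random data. The lower bound holds for selection from a finite list of scenarios, with a quadratic first-stage cost and a complete fixed linear recourse whose size depends on $n$.

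*Keywords:* Stochastic programming with recourse; Quantitative stability; Scenario reduction; Second-order growth; Macbeath regions; Incidence estimates

## 1. Introduction

This paper concerns the accuracy of optimal solutions when the probability measure of a convex stochastic program is replaced by a well-chosen measure with $n$ atoms. For programs with complete recourse, Römisch and Schultz [11] proved Hölder stability of the solutions with exponent $\frac12$. Shapiro [13] showed that, under second-order growth, the error in the solutions is at most a multiple of the Lipschitz constant of the difference of the two objectives. He concluded, for simple recourse, that the loss of Lipschitz behavior comes from the choice of probability metric. This raises the question of which rate belongs to the optimization problems themselves.

Scenario reduction is usually analyzed through transportation distances [5, 12], quasi-Monte Carlo rules [7], or uniform approximation of the expected recourse function [8]. The bound of [13] does not settle the question either. For convex Lipschitz integrands in two variables, the Lipschitz constant of the sampling error need not tend to zero [16], although it is of order $n^{-1/2}$ under definability assumptions [17]. The closest positive result we know is due to Siegel [14], who builds on Matoušek [10]. For the integrands $(a\cdot x+b)_+$, suitably weighted scenarios approximate the gradient uniformly at the rate $n^{-(d+1)/(2d)}$, and by [13] the solutions inherit this rate.

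We find the optimal exponent for all convex Lipschitz integrands in $d\ge 2$ variables. It is

$$\kappa=\max\Big\{\frac12,\ \frac{d^2+10d+5}{4d(d+3)}\Big\}.\tag{1.1}$$

The substance of the result lies in $d=2,3,4$, where $\kappa$ is strictly between the Monte Carlo exponent and that of [14].

The form of (1.1) has a geometric explanation. A solution can move along a segment only if the expected cost is almost affine there. By convexity, almost all kinks of the individual scenarios must then miss the segment. The problem is thus one about segments and hypersurfaces with very few incidences. We bound such configurations by the high-low method of incidence geometry [4, 6]. We combine it with the volume duality for Macbeath regions [1, 2], a decomposition into thin plates in the spirit of [3], and the halving scheme of [10, 14]. The matching example uses rational points and rational hyperplanes that miss each other for reasons of parity. Its kinks oscillate, as do those in [16].

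We use the following notation. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^d$ is $B$, and $\Delta$ is the Laplacian. Directional derivatives are written $F'(x;v)$, and

$$D_zF(x)=F(x+z)+F(x-z)-2F(x).$$

For a kernel $\chi$ we put $\chi_h=h^{-d}\chi(\cdot/h)$. The signs $\lesssim$ and $\asymp$ hide constants that depend only on $d$, on an auxiliary exponent $\epsilon$, and on orders of differentiation.

## 2. A variational principle and the optimal rate

A *model* is a probability space $(\Omega,\mathscr F,P)$ with a function $g(x,\omega)$ that is measurable in $\omega$, is convex and 1-Lipschitz in $x\in\mathbb R^d$, and has $g(0,\cdot)$ integrable. For a finitely supported probability measure $\hat P$ on $\Omega$, let

$$f(x)=\mathbb E_P\,g(x,\omega),\qquad\psi(x)=\mathbb E_{\hat P}\,g(x,\omega),\qquad\delta=\psi-f.$$

A *first stage* is a nonempty closed convex set $S\subset B$ with a continuous convex function $c$ on $S$. Let $M$ be the set of minimizers of $c+f$ on $S$, and let $\hat x$ be any minimizer of $c+\psi$ on $S$.

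**Assumption A** (Second-order growth). For some $\alpha>0$ and all $x\in S$,
$$(c+f)(x)\ge\min_S(c+f)+\alpha\operatorname{dist}(x,M)^2 .$$

**Theorem 2.1.** *Let $d\ge2$ and let $\kappa$ be given by (1.1).*

(a) *For every $\epsilon>0$, every model and every $n\ge1$ there is a measure $\hat P$ with at most $n$ atoms such that*
$$\operatorname{dist}(\hat x,M)\le C(d,\epsilon)\,(1+\alpha^{-1})\,n^{-\kappa+\epsilon}$$
*simultaneously for all $\alpha>0$ and all first stages that satisfy Assumption A.*

(b) *For every $\alpha>0$ and $n\ge1$ there is a model with finite $\Omega$, given by a linear program with complete fixed recourse and random right-hand side, with the following property. For every $\hat P$ on $\Omega$ with at most $n$ atoms there is a vector $a$ such that the first stage $S=B$, $c(x)=\alpha|x|^2+a\cdot x$ has*
$$\operatorname{dist}(\hat x,M)\ge C(d,\alpha)^{-1}n^{-\kappa}.$$

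We first replace the Lipschitz constant of $\delta$ by a smaller quantity. Let $\lambda(f,\psi)$ be the infimum of those $\varepsilon>0$ for which

$$\psi'(x+wv;v)\ge f'(x;v)-\varepsilon\quad\text{whenever }|v|=1,\ w\ge\varepsilon,\ x,\,x+wv\in B.\tag{2.1}$$

It is related to the Lipschitz constant as the Lévy distance is to the Kolmogorov–Smirnov distance. It satisfies the triangle inequality, and difference quotients show that $\lambda(f,\psi)^2\le2\sup_B|\delta|$.

**Proposition 2.1.** *Under Assumption A, $\operatorname{dist}(\hat x,M)\le(1+\alpha^{-1})\lambda(f,\psi)$.*

**Proof.** Let $y$ be the point of $M$ nearest to $\hat x$, and write $\hat x=y+w_0v$ with $|v|=1$ and $w_0\ge0$. Then $\operatorname{dist}(y+wv,M)=w$ for $0\le w\le w_0$. If (2.1) holds and $\varepsilon<w<w_0$, convexity gives
$$0\ge(c+\psi)'(y+wv;v)\ge(c+f)'(y+(w-\varepsilon)v;v)-\varepsilon\ge\alpha(w-\varepsilon)-\varepsilon .$$
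Hence $w_0\le(1+\alpha^{-1})\varepsilon$. □

Fix a smooth even probability density $\nu$ supported in $[-1,1]$. For $y\in B$ and $|v|=1$ define the averaged slope
$$\ell_{y,v}(F)=\int\nu(w)\,F'(y+rwv;v)\,dw .$$
The main work is the following estimate, proved in Sections 3 and 4.

**Theorem 2.2.** *Let $d\in\{2,3,4\}$, let $P$ have finite support, and let $0<r\le\min\{1,t^3\}$. Put*
$$\gamma=\frac{d^2+6d+1}{2(d+1)},\qquad m=r^{-(d-1)/2}\,t^{-\gamma}.$$
*For every $\epsilon>0$ there is a subspace of $L^2(P)$ of dimension $\lesssim r^{-\epsilon}m$ from which the random variable $\ell_{y,v}(g)$ has distance $\lesssim r^{-\epsilon}t$ whenever*
$$D_{rv}f(y)\le rt^3.\tag{2.2}$$

For $2\le d\le5$ the exponents satisfy
$$\tfrac{d-1}2\,\kappa+\gamma\big(\kappa-\tfrac12\big)=1,\qquad\kappa<\tfrac34 .\tag{2.3}$$

**Proof of Theorem 2.1(a).** We use the partial coloring theorem [9]: if $v_j\in\mathbb R^N$ are finitely many vectors and $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le N/16$, then some $z\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|v_j\cdot z|\le\lambda_j|v_j|$ for all $j$.

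Let $\epsilon$ be small. Suppose first that $P$ has a large number $N$ of atoms, with weights $p_i$. Put $r=N^{-\kappa}$ and $\vartheta(y,v)=D_{rv}f(y)/r\le2$.

For $d\le4$ put $t_0=N^{1/2-\kappa+\epsilon}$, and apply Theorem 2.2, with $\epsilon/2$, to every $t=2^jt_0\le4$, $j\ge0$. By (2.3), the resulting spaces and the constants span a space $\mathcal L$ of dimension $o(N)$. Each $\ell_{y,v}(g)$ has distance $\lesssim N^{\epsilon/2}(t_0+\vartheta^{1/3})$ from $\mathcal L$. For $d\ge5$ let $\mathcal L$ consist of the constants; the distances are then at most 1.

The set $I=\{i:p_i\le2/N\}$ has at least $N/2$ elements. Associate with $X\in L^2(P)$ the vector $(p_iX(\omega_i))_{i\in I}$, whose length is at most $(2/N)^{1/2}\|X\|$. Apply partial coloring with threshold zero for a basis of $\mathcal L$. Use threshold $C\sqrt{\log N}$ for the components of $\ell_{y,v}(g)$ orthogonal to $\mathcal L$, where $(y,v)$ runs over an $r^2$-net.

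Replace $p_i$ by $p_i(1+z_i)$ for $i\in I$, changing the sign of $z$ if necessary. This gives a probability measure $\hat P$ with at most $7N/8$ atoms. Young's inequality and $N^{-3/4}\le r$ give
$$|\ell_{y,v}(\delta)|\le CN^{2\epsilon}r+\vartheta(y,v).\tag{2.4}$$
Both sides are $O(1/r)$-Lipschitz in $(y,v)$, so (2.4) extends from the net to all pairs.

Now let $x,x+wv\in B$ with $w\ge Cr\log N$, and put $s_j=f'(x+2jrv;v)-f'(x;v)\in[0,2]$. For some $j\lesssim\log N$ we have $s_{j+1}+r\le2(s_j+r)$. At $y=x+(2j+1)rv$ this gives $\vartheta\le s_{j+1}-s_j\le s_j+r$. Therefore
$$\psi'(x+wv;v)\ge\ell_{y,v}(\psi)\ge f'(x;v)+s_j-|\ell_{y,v}(\delta)|\ge f'(x;v)-C'N^{2\epsilon}r .$$
Thus $\lambda(f,\psi)\lesssim N^{-\kappa+2\epsilon}$. Repeat this step until at most $n$ atoms remain. The errors are dominated by a geometric series, and Proposition 2.1 applies. Bounded values of $n$ are trivial.

For general $P$, start from an empirical measure whose objective is sufficiently close to $f$ uniformly on $B$. □

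## 3. Regions on which a convex function is almost affine

Let $F$ be the sum of $|x|^2/2$ and a convex 1-Lipschitz function. For $0<\eta\lesssim1$ put
$$K(x)=K_F(x,\eta)=\{z:D_zF(x)\le\eta\}.$$
This is a symmetric convex body in $\sqrt\eta B$, and $K_F(x,a\eta)\subset aK_F(x,\eta)$ for $a\ge1$. Subtracting a supporting affine function at $x$ shows that
$$D_zF(x+z')\le D_{z'+z}F(x)+D_{z'-z}F(x).\tag{3.1}$$
The next lemma is a version for functions of the estimates for Macbeath regions in [1, 2].

**Lemma 3.1.** (a) *If $z\in K(x)/8$, then $K(x)/4\subset K(x+z)\subset4K(x)$.*

(b) $\int_{4B}(\operatorname{vol}K(x))^{-2}dx\lesssim\eta^{-d}$.

(c) *Let $X\subset2B$ and $0<a\le1$, with $\eta\le1$. Then $X$ is covered by sets $y_k+aK(y_k)$, $y_k\in X$, whose cores $y_k+\frac a{17}K(y_k)$ are disjoint. If the cores have total volume $\mathcal V$, their number is $\lesssim a^{-d}\eta^{-d/2}\mathcal V^{1/2}$.*

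**Proof.** (a) By (3.1), $z\in K(x)/2$ implies $K(x+z)\supset K(x)/4$. For $z\in K(x)/8$ we can also interchange $x$ and $x+z$.

(b) Let $\partial_\eta F(x)$ be the $\eta$-subdifferential, and choose a centered ellipsoid $E$ with $p_0+E\subset\partial_\eta F(x)\subset p_0+dE$. The support function of $\partial_\eta F(x)$ is
$$z\mapsto\inf_{\tau>0}\ \tau^{-1}\big(F(x+\tau z)-F(x)+\eta\big).$$
If $D_zF(x)=\eta$, its values at $z$ and $-z$ add up to at least $\eta/2$. So the polar ellipsoid satisfies $E^\circ\subset(4d/\eta)K(x)$.

Let $S_p=\{y:p\in\partial_\eta F(y)\}$. For $y\in S_p$ and $p'\in\partial_\eta F(x)$ we have $(p'-p)\cdot(y-x)\le2\eta$. Hence $S_p\subset x+4\eta E^\circ$ for $p\in p_0+E/2$, and
$$\int_{\partial_\eta F(x)}\frac{dp}{\operatorname{vol}S_p}\gtrsim\frac{\operatorname{vol}E}{\eta^d\operatorname{vol}E^\circ}\gtrsim\frac{\eta^d}{(\operatorname{vol}K(x))^2}.$$
Integrate over $x\in4B$. The left side is $O(1)$ by Fubini's theorem, since $p$ stays bounded.

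(c) Take a maximal family of disjoint cores. The covering property follows from (a). Also by (a), the integral of $1/\operatorname{vol}K$ over each core is $\gtrsim a^d$. Now use (b) and the Cauchy–Schwarz inequality. □

For the proof of Theorem 2.2 we may assume that $\epsilon$ and $r$ are small and, after mollifying at radius $r^{10}$, that $g$ is smooth. Put $Z=r^{-\epsilon}$. We write $X\lessapprox Y$ if $X\lesssim Z^CY$, with $C$ depending only on $d$. Since $\epsilon$ is arbitrary, it suffices to prove the theorem with $\lessapprox$. A quantity is *negligible* if it can be made $O(r^N)$ for any fixed $N$.

We use Taylor's formula as follows. Suppose that all derivatives of a random function are $\lessapprox1$ in some deterministic affine coordinates. Then, on a set of diameter $\lesssim1/Z$ in these coordinates, its values lie within a negligible distance of a subspace of $L^2(P)$ of dimension $O(1)$.

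Fix $r^2\le\sigma\le Z^{-2}$. Let $\Phi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. For each scenario put
$$G=g+|x|^2/2,\qquad G_\sigma=G*\Phi_\sigma,\qquad A=\sigma\Delta G_\sigma .$$
The function $A$ measures the size of the kinks within distance about $\sigma$. We have
$$\sigma\le A\lesssim1,\qquad\int_{4B}A\lesssim\sigma,\qquad\nabla^2G_\sigma(x+z)\preceq e^{|z|/\sigma}\nabla^2G_\sigma(x),\tag{3.2}$$
$$\big|\sqrt{A(x+z)}-\sqrt{A(x)}\big|^2\lesssim D_{2z}G_\sigma(x)/\sigma,\qquad0\le G_\sigma-G\lessapprox\sigma A.\tag{3.3}$$

The bounds (3.2) follow from the Lipschitz property and the form of $\Phi$. For the first part of (3.3), write $\partial_zA=\sigma\nabla\Phi_\sigma*(\nabla^2G\,z)$. Cauchy–Schwarz gives $|\partial_zA|^2\le(A/\sigma)\,z\cdot\nabla^2G_\sigma z$, which we integrate along the segment. For the second part, the mean of $G-G(x)$ over the sphere of radius $\tau$ about $x$ is convex in $\tau$, and hence is $\lesssim\tau^{2-d}\int_{x+\tau B}\Delta G$. Thus
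$$(G_\sigma-G)(x)\lesssim\sigma^2\int(1+|z|/\sigma)\,\Phi_\sigma(z)\,\Delta G(x+z)\,dz,$$
and the part with $|z|>Z\sigma$ is negligible.

Let $L(x)=K_{G_\sigma}(x,c_0\sigma A(x))$, with $c_0>0$ small. By (3.2), the shortest semiaxis of its John ellipsoid is $\asymp\sigma$ and at most $\sigma$. Let $\theta(x)$ be the direction of this axis, and let $\rho(x)\lesssim\sqrt\sigma$ be the second shortest semiaxis. By (3.3) and Lemma 3.1(a),
$$A,\ L\text{ and }\rho\text{ change by bounded factors on }x+L(x)/8.\tag{3.4}$$
Where $A\asymp a$ and $\rho(x)\asymp\rho$, we have $\operatorname{vol}K_{G_\sigma}(x,\sigma a)\lesssim\sigma\rho(\sigma a)^{(d-2)/2}$. By Lemma 3.1(b), this part of $4B$ has volume $\lesssim\rho^2/a^2$. Summing over dyadic values gives
$$\int_{4B}A(x)^2\min\{1,\rho/\rho(x)\}^2\,dx\lessapprox\min\{\sigma,\rho^2\}\qquad(\rho>0).\tag{3.5}$$

A *plate* has a center $x_i$, a unit normal $\theta_i$ and a width $\rho_i$. Its *plate coordinates* are $\theta_i\cdot(x-x_i)/\sigma$ and $(x-x_i)^\perp/\rho_i$, where $\perp$ denotes projection onto $\theta_i^\perp$. Let $Q_i(a,b)$ be the set where these coordinates have size at most $a$ and $b$, respectively.

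**Lemma 3.2.** *Let $\rho_0\ge\sigma$ be dyadic or infinite. For each scenario we can write $A=\sum_iV_i+W$. The finitely many pieces $V_i$ come with plates of dyadic widths $\rho_0\le\rho_i\lesssim\sqrt\sigma$ and with numbers $0<b_i\le a_i\lesssim1$, and the following hold.*

(i) *$V_i$ is supported in $Q_i(1,1)$. It and all its derivatives in plate coordinates are $\lessapprox b_i$.*

(ii) *Each point belongs to $\lessapprox1$ of the sets $Q_i(Z^4,Z)$.*

(iii) *There is an affine function $l_i$ such that, for $x\in Q_i(0,Z)$,*
$$A(x)\asymp a_i,\qquad\max_{z\in L(x)}|\theta_i\cdot z|\lesssim\sigma,\qquad|G-l_i|(x+z)\lessapprox\sigma a_ie^{|z|/\sigma}\ \ (z\in\mathbb R^d).$$

(iv) $\sum_{\rho_i=\rho}b_i^2\lessapprox\rho^{3-d}/\sigma$ *for each $\rho$.*

(v) *On $2B$ we have $W^2\lessapprox w$, where $w(x)=A(x)^2\min\{1,\rho_0/\rho(x)\}^2$.*

**Proof.** Shorten all semiaxes of the John ellipsoid of $L(x)$ to at most $\rho(x)$, and call the result $E(x)$. It is comparable to $L(x)\cap\rho(x)B$, so it varies slowly in the sense of (3.4).

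Take a maximal disjoint family of sufficiently small fixed multiples of these ellipsoids, with centers $y$. It gives a smooth partition of unity $\{\zeta_y\}$, where $\zeta_y$ is supported in $y+E(y)/100$ and has bounded derivatives at the scale of $E(y)$. The sets $y+E(y)/8$ have bounded overlap. We consider only those $\zeta_y$ that do not vanish on $2B$.

Fix $y$, put $a=A(y)$, and let $l$ be the tangent of $G_\sigma$ at $y$. On $y+L(y)/2$ we have $A\asymp a$, $|G_\sigma-l|\lesssim\sigma a$ and, by convexity, $|\nabla(G_\sigma-l)|\lesssim a$. So (3.2) and (3.3) give
$$|G-l|(x+z)\lessapprox\sigma ae^{|z|/\sigma}\qquad(x\in y+L(y)/2,\ z\in\mathbb R^d).$$
By convexity, the same bound holds for $\partial_{z'}(G-l)(x+z)$ if $x-y$ and $z'$ lie in $L(y)/4$.

Convolving with derivatives of $\Phi_\sigma$, we obtain two bounds for $U=\zeta_yA$. Every derivative $(\sigma\partial_{\theta(y)})^kU$ is $\lessapprox a$, and its tangential gradient is $\lessapprox a/\rho(y)$.

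Let $\rho_y\asymp\rho(y)/Z^2$ be dyadic. If $\rho_y<\rho_0$, leave $U$ in the remainder. Otherwise let $\mathcal S_\rho$ denote tangential mollification at radius $\rho$, and write
$$U=\mathcal S_{\rho_y}U+\sum_{\rho_0\le\rho<\rho_y}(\mathcal S_\rho-\mathcal S_{2\rho})U+(U-\mathcal S_{\rho_0}U).$$
The last term is $\lessapprox a\rho_0/\rho(y)$ and goes into $W$. This proves (v).

Cut the term of width $\rho$ by a tangential partition of unity of mesh $\asymp\rho$. Give the pieces the normal $\theta(y)$, centers in $y+\theta(y)^\perp$, and the data $a_i=a$, $b_i=a\rho/\rho_y$, $l_i=l$. Then (i) and (iii) hold. Bounded overlap gives (ii), and together with (3.5) it gives (iv). □

We now compare these random plates with regions that depend only on the expectation. Fix $0<\beta\le1$ and put
$$\eta=\beta\sigma,\qquad F=\mathbb E\,G_{Z^4\sigma},\qquad K(y)=K_F(y,\eta).$$
Assume $\rho_0\ge\sqrt\eta$. Choose $z_1,\dots,z_d\in K(y)$ with maximal determinant, so that $K(y)/d\subset\operatorname{conv}\{\pm z_k\}$. The random variable $\Gamma_y=\sum_kD_{z_k}G_{Z^4\sigma}(y)$ has mean at most $d\eta$. By (3.1) and a pointwise comparison of the kernels,
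$$D_zG_\sigma(x)\lessapprox\Gamma_y\qquad\big(z\in K(y)/2d,\ \ x\in y+K(y)/2d+Z^4\sigma B\big).\tag{3.6}$$

Let $R(y)=Z^{-C_0}K(y)$. Among the pieces for which $Q_i(Z^4,Z)$ meets $y+R(y)$, call those with $\sigma a_i\ge\Gamma_y$ *heavy at $y$*, and the others *light at $y$*. If $C_0=C_0(d)$ is large, (3.6) and (iii) give
$$|\theta_i\cdot z|\le\sigma\quad(z\in R(y),\ i\text{ heavy}),\qquad\mathbb E\max_{i\text{ light}}b_i^2\lesssim\beta .\tag{3.7}$$
In particular, all derivatives of a heavy piece along vectors of $R(y)$ are $\lessapprox1$.

**Lemma 3.3.** *The random variables $W(x)$, $x\in2B$, lie within distance $\lessapprox\sqrt\beta$ of a subspace of $L^2(P)$ of dimension*
$$\lessapprox\eta^{-d/2}\big(\min\{\sigma,\rho_0^2\}/\beta\big)^{1/2}.$$

**Proof.** By (v), only the set $X=\{x\in2B:\mathbb Ew(x)>C\beta\}$ needs attention.

If $\sigma A(y)\ge\Gamma_y$, then $R(y)\subset L(y)/8$ by (3.6), so $w\asymp w(y)$ on $y+R(y)$. Otherwise $w(y)\lesssim\Gamma_y/\sigma$. Hence, for large $C$, we have $\mathbb Ew\ge\beta$ on $y+R(y)$ for every $y\in X$. By (3.5) and Lemma 3.1(c), $X$ is covered by the stated number of sets $y_k+R(y_k)/Z$.

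On one such set, $A(x)$ is within $\lessapprox\sqrt\beta$ of $A(y_k)$ in $L^2(P)$, by (3.3) and (3.6). The light pieces contribute $\lessapprox\sqrt\beta$, by (ii) and (3.7). Taylor's formula applies to the sum of the heavy pieces. □

## 4. Slopes along segments of small curvature

We now prove Theorem 2.2. A large constant $C_1=C_1(d)$ will be fixed in Lemma 4.1. We may assume $t\le Z^{-3C_1}$, since $|\ell_{y,v}(g)|\le1$. Let $s_*$ be a dyadic number with
$$s_*\asymp r\,t^{-(d-1)/(d+1)};\qquad\text{then }s_*\lesssim t^2 .$$

*Step 1. Frequency decomposition.* As an operator in $y$, $\ell_{y,v}$ has Fourier multiplier $i(\xi\cdot v)\hat\nu(r\xi\cdot v)$. Split it smoothly according to $|\xi|$.

The frequencies $|\xi|\gtrsim1/(rt)$ contribute $O(t)$, because that part of $g$ is $O(rt)$. The part of $g$ with $|\xi|\lesssim Z^2$ has a gradient with Lipschitz constant $\lessapprox1$. The values of this gradient on a $t$-net span a space of dimension $\lesssim t^{-d}\le m$, which suffices for that part.

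Split the rest into dyadic shells $|\xi|\asymp1/\sigma$, with constants chosen so that $\hat\Phi(\sigma\xi)\asymp1$ on each shell. Split each shell smoothly into

- *inner* terms, with $|\xi\cdot v|\asymp1/s$ for a dyadic $s<s_*$;
- one *outer* term, with $|\xi\cdot v|\lesssim1/s$, where $s=\max\{s_*,\sigma\}$.

Only $s\gtrsim\sigma$ occurs, and the terms with $s<r/Z$ are negligible. Put $\varphi=\sigma/s\lesssim1$. Dividing the multiplier by that of $g\mapsto\sigma\Delta(g*\Phi_\sigma)$, we write each term as
$$\varphi\,(k_v*A)(y).$$
Here $\|k_v\|_1\lesssim1$, and $k_v$ is negligible outside the tube $\{wv+z:|w|\le Zs,\ |z|\le Z\sigma\}$. For inner terms, the derivatives of order $j$ of $k_v$ with respect to $v$ have $L^1$ norm $\lesssim\varphi^{-j}$.

There are $\lessapprox1$ terms, and those with $\varphi<t$ are $O(t)$. So we fix one term with $\varphi\ge t$ and put
$$\beta=t^2/\varphi^2,\qquad\eta=\beta\sigma .$$
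We must approximate $(k_v*A)(y)$ within $\lessapprox\sqrt\beta$ by a space of dimension $\lessapprox m$.

For an outer term use Lemma 3.3 with $\rho_0=\infty$, so that $W=A$. The dimension is
$$\lessapprox\beta^{-(d+1)/2}\sigma^{-(d-1)/2}=\varphi^{(d+3)/2}\,t^{-(d+1)}s^{-(d-1)/2}\lesssim m .$$

*Step 2. The remainder and the popular plates.* For an inner term put
$$h=c_1\varphi\min\{r,s\},\qquad q=\sigma/h,\qquad\rho_0\asymp Z^{C_1}q\sqrt\eta,$$
where $c_1>0$ is small. Then
$$1\le q\lesssim t^{-(d-1)/(d+1)},\qquad s\lesssim qr\lessapprox s,\qquad\sigma\lesssim s\lesssim\sqrt\eta .\tag{4.1}$$
Lemma 3.3 disposes of $k_v*W$ with dimension
$$\lessapprox\varphi^{(d+1)/2}\,t^{-d}\,r^{-(d-1)/2}\,q^{(3-d)/2}\lesssim m,$$
since $\gamma=17/6,\ 7/2,\ 41/10$ for $d=2,3,4$.

For each dyadic $\rho$, take a maximal $(\sigma/\rho)$-separated set of directions. For each of these directions, tile $\mathbb R^d$ by boxes of thickness $\sigma$ in that direction and side $\rho$ in the others. Assign each piece to a tile $T$ that has the same width, has direction within $\sigma/\rho$ of $\theta_i$, and contains $x_i$. The plate coordinates of the piece and of the tile are then equivalent.

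Put $p_T=\mathbb E\sum_{i\to T}b_i^2$, and call $T$ *popular* if
$$p_T>p_\rho:=\rho^{3-d}/(\sigma m).$$
By (iv) there are $\lessapprox m$ popular tiles. By Taylor's formula, the sum of the pieces assigned to one tile requires dimension $\lessapprox1$, with negligible error. So only the unpopular pieces remain.

*Step 3. The unpopular plates.* Divide the directions $v$ into $\lessapprox\varphi^{1-d}$ caps of radius $\varphi/Z$, and fix one cap.

By (i), $\hat V_i(\xi)$ is negligible for $|\xi^\perp|\ge Z/\rho_0$, and $Z/\rho_0=o(1/s)$. On the support of $\hat k_v$ we have $|\xi|\asymp1/\sigma$ and $|\xi\cdot v|\asymp1/s$. Hence $k_v*V_i$ is negligible unless $|\theta_i\cdot v|\asymp\varphi$ throughout the cap. From now on, sums over $i$ run over the unpopular pieces with this property. It remains to approximate
$$Y(y,v)=\sum_i(k_v*V_i)(y).$$

Put
$$Q_i^j=Q_i(8^jZ^2,\,2\cdot8^j),\qquad\mu_j(y)=\mathbb E\sum_ib_i^2\,\mathbf 1\{y\in Q_i^j\}.$$
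Only pieces with $y\in Q_i^0$ meet the tube at $y$. By (ii), $\mathbb EY^2\lessapprox\mu_0(y)$ up to a negligible error.

Call $y$ *bad* if $\mu_0(y)\ge Z^{C_1}\beta$ and (2.2) holds for some $v$ in the cap. Only the bad points need attention. Cover them by sets $y_k+R(y_k)/Z$ as in Lemma 3.1(c), and let $\mathcal V$ be the total volume of the cores.

**Lemma 4.1.** *If $C_1$ is large enough, then*
$$\mathcal V\lessapprox\frac{\sigma^{(3-d)/2}\,q^{d+1}}{m\,\beta^2}.$$

Assume the lemma. On each covering set, the light pieces contribute $\lessapprox\sqrt\beta$ to $Y$. Taylor's formula in $(y,v)$ applies to the contribution of the heavy pieces. So each set costs dimension $O(1)$.

By Lemma 3.1(c), the square of the total number of sets, over all caps, is
$$\lessapprox\varphi^{2-2d}\,\eta^{-d}\,\frac{\sigma^{(3-d)/2}q^{d+1}}{m\beta^2}\lessapprox\frac{\varphi^{3(5-d)/2}\,t^{-2(d+2)}\,r^{-3(d-1)/2}\,q^{(5-d)/2}}{m}\lesssim m^2 .$$
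The last step uses (4.1) and the identity
$$2(d+2)+\frac{(5-d)(d-1)}{2(d+1)}=3\gamma .$$
This proves Theorem 2.2, subject to the lemma.

**Proof of Lemma 4.1.** We construct a density $u$ of unpopular kinks. It is large near each $y_k$ but small at $y_k$ itself, so it oscillates there. Unpopularity limits the total amount of oscillation. Until $C_1$ is chosen, the powers of $Z$ hidden in $\lessapprox$ do not depend on it.

*The density.* We have $\mu_0(y_k)\ge r$, and $\mu_j\lessapprox1$ for $j\le\lceil2/\epsilon\rceil$. So for each $k$ there is $j<\lceil2/\epsilon\rceil$ with
$$\mu_{j+1}(y_k)\le Z\mu_j(y_k).\tag{4.2}$$
We treat each $j$ separately, and put $\sigma_j=8^jZ^2\sigma$.

Let $\zeta_i$ be $\exp(-\sqrt{1+\tau^2})$, where $\tau$ is the normal plate coordinate, times a smooth cutoff. The cutoff equals 1 on $Q_i(Z,4\cdot8^j)$ and is supported in $Q_i(2Z,6\cdot8^j)$. Let $\chi$ be a radial mollifier that is supported in $B$ and positive in its interior. Define
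$$u_i=\chi_h*(\zeta_i\Delta G)/a_i\ge0,\qquad u=\mathbb E\sum_ib_i^2u_i .$$
The product rule, applied to $\zeta_i$ and $G-l_i$, gives
$$\zeta_i\Delta G/a_i=\sigma\big(\Delta U_i^0+\sigma^{-1}\operatorname{div}U_i^1+\sigma^{-2}U_i^2\big),\tag{4.3}$$
where $U_i^0,U_i^1,U_i^2$ are the products of $(G-l_i)/(\sigma a_i)$ with $\zeta_i$, $-2\sigma\nabla\zeta_i$ and $\sigma^2\Delta\zeta_i$.

A convex function that is bounded on a ball has a bounded gradient, and a Hessian of bounded $L^1$ norm, on the concentric half ball. So by (iii), the functions $U_i^0,U_i^1,U_i^2$ have Lipschitz constants $\lessapprox1$, and Hessians of $L^1$ norm $\lessapprox1$, in plate coordinates.

*An upper bound for the oscillation.* Let $U_i$ denote a scalar component of one of these three functions. Let $U_{\rho,\theta}=\sigma\,\mathbb E\sum b_i^2U_i$, where the sum is over the pieces whose tiles have width $\rho$ and direction $\theta$. With $|z|$ measured in plate coordinates, and with sums over these tiles,
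$$\|D_zU_{\rho,\theta}\|_2^2\le\|D_zU_{\rho,\theta}\|_\infty\|D_zU_{\rho,\theta}\|_1\lessapprox|z|^3\,\sigma^3\rho^{d-1}p_\rho\sum_Tp_T .$$
Put $|\xi|_\theta=\sigma|\theta\cdot\xi|+\rho|\xi^\perp|$. Averaging over $z$ and using Plancherel's theorem, we find that $\int|\xi|_\theta^3|\hat U_{\rho,\theta}|^2$ over any dyadic range of $|\xi|_\theta$ is $\lessapprox\sigma^3\rho^{d-1}p_\rho\sum_Tp_T$.

At most $O(a^{d-1})$ of the directions have $|\xi|_\theta\le a\sigma|\xi|$, for $a\ge1$. Since $d\le4$, this gives $\sum_\theta|\xi|_\theta^{-3}\lessapprox(\sigma|\xi|)^{-3}$. Apply Cauchy–Schwarz to the sum over $\theta$. By (iv), the sum over all tiles of width $\rho$ satisfies
$$\rho^{d-1}p_\rho\sum_Tp_T\lessapprox\frac{\rho^{5-d}}{\sigma^2m}\lesssim\mathcal E:=\frac{\sigma^{(1-d)/2}}m .$$
Sum over $\rho$ and use (4.3). For every $\Xi>0$ we obtain
$$\int_{|\xi|\asymp\Xi}|\hat u|^2\lessapprox\mathcal E\,\Xi^{-3}(\Xi+1/\sigma)^4(1+h\Xi)^{-20}.\tag{4.4}$$

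*A lower bound at each center.* Fix $y=y_k$. Let $J_0$ be the positive definite matrix for which $y+2J_0B$ is the John ellipsoid of the core. Put $J=J_0+4\sigma_jI$ and $E=JB$, so that $\|J\|\lessapprox\sqrt\eta$. Let $\tilde\chi$ be the function supported in $B$ with $\nabla\tilde\chi(z)=-z\chi(z)$. Define
$$\Lambda_k(u)=\int_0^1\tau\int\tilde\chi(z)\,(\Delta u)(y+\tau Jz)\,dz\,d\tau .$$
If $\Delta$ is replaced here by $\Delta_J=J\nabla\cdot J\nabla$, the outer integrand becomes $\frac d{d\tau}\int\chi(z)u(y+\tau Jz)\,dz$. For $\theta=\theta_i$ we have
$$\Delta-|J\theta|^{-2}\Delta_J=\nabla^\perp\cdot\nabla^\perp-|J\theta|^{-2}\big(J\nabla+J\theta\,\partial_\theta\big)\cdot J\nabla^\perp .$$
Consequently
$$\Lambda_k(u_i)=|J\theta_i|^{-2}\Big(\int\chi(z)u_i(y+Jz)\,dz-u_i(y)\Big)+e_i,\tag{4.5}$$
where $e_i$ comes from the right side of the preceding identity. We estimate the three terms in turn.

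First, the integral in (4.5) is always nonnegative. Let $i$ be heavy with $y\in Q_i^j$. Then $|J\theta_i|\le\sigma+4\sigma_j$ by (3.7). For $x\in y+E/8$, the ball $x+2\sigma_jB$ lies in $y+5E/8$. It also contains the ball of radius $Z\sigma+h$ about the projection $x^0$ of $x$ onto the middle plane of the plate. Since $A(x^0)\asymp a_i$, the integral of $u_i$ over $x+2\sigma_jB$ is $\gtrsim\sigma^{d-1}$. Averaging over $x$ shows that the integral in (4.5) is $\gtrapprox1/\sigma$.

By (ii) and (3.7), light pieces contribute only $\lessapprox\beta$ to $\mu_j(y)$. So for large $C_1$, the first terms contribute
$$\gtrapprox\sigma^{-3}\mu_j(y)\tag{4.6}$$
to $\Lambda_k(u)$.

Second, consider $e_i$. Leave $\nabla^\perp$ on $u_i$ and move the other derivative to the test function. Including the coefficients, this costs a factor $\lesssim\|J\|/(\tau\sigma^2)$. In (4.3) we have $|\nabla^\perp(\sigma U_i)|\lessapprox\sigma/\rho_0$. The remaining derivatives in (4.3) can be placed either on $\chi_h$ or on the test function, at a cost of $\max\{h,\tau\sigma\}^{-2}$. The integral of this last quantity over $\tau$ is at most $2/(h\sigma)$.

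A heavy piece for which $u_i$ is not zero on $y+E$ has $y\in Q_i^{j+1}$. For the light pieces, use (ii) pointwise under the integral, and then (3.7). We obtain
$$\mathbb E\sum_ib_i^2|e_i|\lessapprox\sigma^{-3}\,\frac{q\sqrt\eta}{\rho_0}\,\big(\mu_{j+1}(y)+\beta\big).\tag{4.7}$$

Third, consider $u_i(y)$, which vanishes unless $y\in Q_i^{j+1}$. Let $v$ be a direction in the cap that satisfies (2.2). Since $|\theta_i\cdot v|\asymp\varphi$ and $c_1$ is small, each $x\in y+hB$ has the same normal coordinate as a point $y+wv$ with $|w|\le r$. Here $w$ is affine in $x$, and the two points are at most $2r$ apart.

On the segment $y+[-r,r]v$, the function $G$ is within $D_{rv}G(y)$ of an affine function. Between the two points, (iii) and convexity give
$$|\nabla^\perp(G-l_i)|\lessapprox\frac{\sigma a_i}{\rho_0}\exp\big(|\theta_i\cdot(y-x_i)|/\sigma\big),$$
and the exponential factor is cancelled by $\sup_{y+hB}\zeta_i$. Therefore
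$$u_i(y)\lessapprox h^{-2}\big(D_{rv}G(y)/a_i+\sigma r/\rho_0\big).$$
Now $|J\theta_i|\ge\sigma$, $b_i^2\lesssim a_i$ and $\mathbb ED_{rv}G(y)\le2rt^3$. Using (4.1), we get
$$\mathbb E\sum_i\frac{b_i^2u_i(y)}{|J\theta_i|^2}\lessapprox\frac{rt^3+\mu_{j+1}(y)\,\sigma r/\rho_0}{\sigma^2h^2}\lessapprox\sigma^{-3}\Big(t^{2/(d+1)}\beta+\frac{q\sqrt\eta}{\rho_0}\mu_{j+1}(y)\Big).\tag{4.8}$$

Both $q\sqrt\eta/\rho_0$ and $t^{2/(d+1)}$ are $\lesssim Z^{-C_1}$. By (4.2), we can therefore fix $C_1$ so that (4.6) dominates (4.7) and (4.8). Thus
$$\Lambda_k(u)\gtrapprox\beta\sigma^{-3}\qquad\text{for every }k.\tag{4.9}$$

*Comparison of the two bounds.* Let $\mathcal V_k$ be the volume of the $k$th core, and $E_k$ the corresponding ellipsoid $E$. If $x\in y_k+E_k$, comparison of semiaxes shows that the core meets $x+8\sigma_jB$ in volume $\gtrsim\sigma_j^d\,\mathcal V_k/\operatorname{vol}E_k$. The cores are disjoint, so
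$$\sum_k\frac{\mathcal V_k}{\operatorname{vol}E_k}\mathbf 1_{y_k+E_k}\lesssim1 .$$
Write $\sum_k\mathcal V_k\Lambda_k(u)=\int_0^1\tau\int\Psi_\tau\,\Delta u\,dx\,d\tau$. It follows that
$$\|\Psi_\tau\|_1\lesssim\mathcal V\lesssim\mathcal V^{1/2},\qquad\|\Psi_\tau\|_2+\tau\sigma\|\nabla\Psi_\tau\|_2\lesssim\tau^{-d/2}\mathcal V^{1/2}.$$
Hence
$$\int_0^1\tau\,\|\hat\Psi_\tau\|_{L^2(|\xi|\asymp\Xi)}\,d\tau\lesssim\mathcal V^{1/2}\int_0^1\tau\min\Big\{\Xi^{d/2},\ \tau^{-d/2},\ \frac{\tau^{-d/2}}{\tau\sigma\Xi}\Big\}d\tau\lesssim\mathcal V^{1/2}\,\frac{\log(2+\Xi)}{(1+\sigma\Xi)^{(4-d)/2}}.$$
Combine this with (4.4) and sum over dyadic $\Xi$. The largest terms have $\Xi\asymp1/h$. With (4.9) we obtain
$$\mathcal V\beta\sigma^{-3}\lessapprox(\mathcal E\mathcal V)^{1/2}\,\sigma^{-5/2}\,q^{(d+1)/2},$$
which is the assertion. □

## 5. Sharpness for two-stage programs with fixed recourse

We prove Theorem 2.1(b). It suffices to treat large $n$, and $2\le d\le5$, since further variables can be ignored. Write $x=(x',x_d)$. In this section $J$ is a large integer constant, $m$ is an integer that is large compared with $J$, and $Q=C(J)\,m^{d/(d+1)}$.

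Let $p$ range over the odd integers in $[Q,2Q]$. An *admissible point* is an element of some $\mathbb Z^d/p$. An *admissible plane* is a graph $x_d=a\cdot x'+b$ for which $(a,b)$ belongs to some $(\mathbb Z^{d-1}\times(\mathbb Z+\frac12))/p$. Both families are invariant under integer translations.

For an admissible point and plane with denominators $p$ and $p'$, the integer $2pp'(x_d-a\cdot x'-b)$ is odd. Hence
$$|x_d-a\cdot x'-b|\ge1/(8Q^2).\tag{5.1}$$

Divide $[0,1]^d$, and also the parameter box $[0,1]^{d-1}\times[-d-1,2]$, into cubes of side $1/(Jm)$. Choose one admissible point, or one admissible plane, in every cube that contains one. The *partner* $H^+$ of a chosen plane $H$ is the plane chosen in the cube shifted by $1/m$ in $b$, if there is one. Let $\mathcal W$ be the $0$–$1$ matrix whose row $H$ marks the chosen points between $H$ and $H^+$.

**Lemma 5.1.** *The matrix $\mathcal W^{\mathrm T}\mathcal W$ has $\gtrsim m^d$ eigenvalues of size $\gtrsim m^{d-1}$.*

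**Proof.** We first show that the empty cubes have total volume $\lesssim1/J$. Let $\varepsilon=Q/(4Jm)$. For $x$ uniform on the torus, let $N(x)$ count those $p$ for which $px$ lies in a prescribed cube of side $\varepsilon$ modulo 1.

The events for $p$ and $p'$ have joint probability at most $\varepsilon^d(\varepsilon+\gcd(p,p')/Q)^d$. Hence
$$\mathbb EN\asymp Q\varepsilon^d,\qquad\operatorname{Var}N\lesssim Q\varepsilon^d(1+\varepsilon^{d-1}\log Q).$$
Choose $C(J)$ so that $Q\varepsilon^d\ge J$, and then take $m$ large. Chebyshev's inequality gives $N>0$ outside a set of volume $O(1/J)$. Center the prescribed cube at $0$ for points, and at $(0,\dots,0,\frac12)$ for planes. Then $N$ vanishes on the central part of every empty cube, which proves the claim.

Regard $\mathcal W$ as an integral kernel in $((a,b),x)$ that is constant on pairs of cubes, and zero where it is undefined. Its $L^1$ distance from $\mathbf 1\{0<x_d-a\cdot x'-b<1/m\}$ is $O(1/(Jm))$.

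Let $k$ be a fixed real Schwartz function with $\int_0^1k=1$, whose Fourier transform has compact support away from zero. For large $J$, the inner product of $\mathcal W$ with the kernel $k(m(x_d-a\cdot x'-b))$ is at least $1/(2m)$.

The latter kernel has operator norm $\lesssim m^{-(d+1)/2}$. Indeed, by Plancherel's theorem in $b$, the squared norm of the image of a function $X$ is
$$\lesssim\iint m^{-2}|\hat k(\tau/m)|^2\,|\hat X(-\tau a,\tau)|^2\,da\,d\tau\lesssim m^{-d-1}\|X\|_2^2 .$$

So the singular values of the kernel $\mathcal W$ have sum $\gtrsim m^{(d-1)/2}$. Their squares have sum $\lesssim1/m$, and at most $O(m^d)$ of them are nonzero. By Cauchy–Schwarz, $\gtrsim m^d$ of them are $\gtrsim m^{-(d+1)/2}$. Passing from the kernel to the matrix multiplies the singular values by $(Jm)^d$. □

**Proof of Theorem 2.1(b).** *A random surface.* Translate the unit cube, with its chosen points and planes, by the vectors $(3k',(2d+5)k_d)$, where $k\in\{0,\dots,m-1\}^d$. This gives $m^{d-1}$ columns of $m$ cells each.

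Choose $H$ uniformly among the admissible planes with $a\in[0,1]^{d-1}$ and $|b|\le Cm$. There are $\lesssim Q^{d+1}m\lesssim m^{d+1}$ of them, and for large $C$ they include all the translated chosen planes.

In each column, $H$ is a chosen plane of at most one cell. If it is, and it has a partner, replace $H$ by $H^+$ near that column with probability $\frac12$. Do this independently for the different columns. Join the parts by smooth cutoffs between the columns, and cut off the whole function at scale $m$ outside them.

Since $H^+-H=O(1/m)$ near the column, the result is a graph $x_d=U(x')$ with $|\nabla U|\lesssim1$ and $|\nabla^2U|\lesssim1/m$. By (5.1), it misses every chosen point by at least $1/(8Q^2)$ vertically.

Scale $x'$ by $l$ and $x_d$ by $c_2l^2m$, where $c_2$ and $lm$ are small. Place $K\asymp(lm)^{1-d}$ independent copies side by side in $B/2$. We obtain a random function $u$ with $|\nabla u|\le1$ and $\|\nabla^2u\|\le1$. Then
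$$g(x,\omega)=\tfrac13\big(|x_d-u(x')|+\tfrac12|x'|^2\big)$$
is convex and 1-Lipschitz on $B$. About each of the $\lesssim Km^{2d}$ chosen points there is a ball of radius
$$r_0\asymp l^2m/Q^2\asymp l^2m^{-(d-1)/(d+1)}$$
on which every scenario is smooth, with Hessian of norm at most 1.

*Selection of the model.* Let $X(\omega)$ be the vector of the derivatives $\partial g/\partial x_d=\pm\frac13$ at the chosen points. Condition on the planes $H$ and use the independence of the replacements. This shows that $\mathbb EXX^{\mathrm T}$ dominates a constant times the block diagonal matrix with one block $m^{-d-1}\mathcal W^{\mathrm T}\mathcal W$ for each cell.

By Lemma 5.1, $\mathbb EXX^{\mathrm T}$ has $N\asymp Km^{2d}$ eigenvalues that are at least $\lambda_0\asymp m^{-2}$. So there is a linear contraction $T$ with $\mathbb E(TX)(TX)^{\mathrm T}=\lambda_0I_N$.

We use restricted invertibility [15]: any finite list of vectors $v_i$ whose average of $v_iv_i^{\mathrm T}$ is $\lambda_0I_N$ contains $\lfloor N/4\rfloor$ vectors for which $|\sum z_iv_i|^2\ge\frac14\lambda_0N|z|^2$ for all $z$. Our probabilities are rational, so this applies. If $N\ge8n$, let $\Omega$ consist of $2n$ of the scenarios so obtained, and let $P$ be uniform.

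If $\hat P$ has at most $n$ atoms, then $z=\hat P-P$ satisfies $|z|^2\ge1/(4n)$. There are $\lesssim N$ chosen points, so one of them, $x^*$, has
$$|\nabla\delta(x^*)|\gtrsim1/(m\sqrt n).$$
Take $c(x)=\alpha|x-x^*|^2-\nabla f(x^*)\cdot x$, which has the stated form up to a constant. Then $M=\{x^*\}$ and Assumption A holds. If $|\hat x-x^*|<r_0$, the optimality condition for $\hat x$ gives $|\nabla\delta(x^*)|\le(2\alpha+1)|\hat x-x^*|$. In all cases,
$$(2\alpha+1)|\hat x-x^*|\gtrsim\min\{r_0,\ 1/(m\sqrt n)\}.\tag{5.2}$$

*Choice of parameters.* Take $m\asymp n^{\kappa-1/2}$, with a large constant, and $l\asymp(m^{d+1}/n)^{1/(d-1)}$, with a small one. Then $N\ge8n$. By (2.3),
$$r_0\asymp(m^\gamma/n)^{2/(d-1)}\asymp n^{-\kappa},\qquad(lm)^2\lesssim r_0m^3\to0 .$$
So the construction is possible, and the right side of (5.2) is $\asymp n^{-\kappa}$.

*Linear recourse.* Replace each $g(\cdot,\omega)$ by a maximum of finitely many supporting affine functions. A uniform error $\varepsilon$ on $B$ moves the above minimizers by at most $(2\varepsilon/\alpha)^{1/2}$, uniformly in $\hat P$. So the lower bound persists for small $\varepsilon$.

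List all the slopes $a_j$ that occur, and give very negative intercepts to those that a scenario does not use. On $B$ we then have
$$g(x,\omega)=\min\{y\in\mathbb R:\ y\ge h_j(\omega)+a_j\cdot x\ \text{ for all }j\}.$$
This is a linear program with complete fixed recourse in which only the right-hand side is random. □

We end with two limitations. Theorem 2.1 determines the exponent, but we have not shown that the factor $n^\epsilon$ in part (a) can be removed. Also, part (b) concerns the worst case over all models, with atoms taken from $\Omega$. A single recourse problem of bounded size may admit a faster rate, as the example of [14] shows.
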